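\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\us}{\underline s}
\newcommand{\hB}{\widehat B}

\begin{document}
\title{Wong--Zakai Limits without Renormalization\\ for Singular Stochastic Volterra Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
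Wong--Zakai approximations of a stochastic Volterra equation with an unbounded kernel contain a divergent It\^o--Stratonovich correction. This paper determines their behavior when the correction is not subtracted. For scalar equations with a piecewise monotone diffusion coefficient $\sigma$ and a noncritical initial value, the approximations still converge in probability, possibly to infinity. This holds for completely monotone kernels, including the rough fractional kernels of every Hurst index $H\in(0,1/2)$. When the critical points of $\sigma$ are isolated, the limit is deterministic and equals the first local maximum of $|\sigma|$ uphill from the initial value. In general it is a reflected Volterra process that jumps at random times between intervals on which $\sigma$ is constant. For systems with a fractional kernel and a stable attracting point, we obtain Gaussian fluctuations and the exact convergence order $H(1-2H)/(1+2H)$.
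\end{abstract}

\section{Introduction}

A stochastic Volterra equation weights past noise by a memory kernel. When the noise is smoothed and the smoothing is then removed, the value of the kernel at the origin enters the limiting equation. This value is infinite for the kernels used to model rough dynamics.

The starting point of this paper is the work of \citet{LJP}, who proved a Wong--Zakai theorem for regular kernels and used it to approximate solution operators by Fourier neural operators. Their examples include the shifted rough kernel $K_\epsilon(t)=K(t+\epsilon)$, where $K(t)=t^{H-1/2}$ and $H<1/2$. Let $B^n$ be the piecewise linear interpolation of a Brownian motion with mesh $h$, and let $Y^n$ solve
\begin{equation}\label{eq:WZ}
Y^n_t=y_0+\int_0^tK_\epsilon(t-s)\bigl(b(Y^n_s)+\sigma(Y^n_s)\dot B^n_s\bigr)\,ds,\qquad 0\le t\le T.
\end{equation}
For fixed $\epsilon>0$, the limit as $h\to0$ is the Stratonovich solution $Y^{(\epsilon)}$. Its It\^o form contains the additional drift $K(\epsilon)\rho$, where
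\[
\rho:=\frac12\sum_jD\sigma_j\,\sigma_j
\]
and the $\sigma_j$ are the columns of $\sigma$. As those authors note, their theorem gives no information as $\epsilon\to0$. Yet their pathwise solution map, and equation \eqref{eq:WZ}, remain well defined at $\epsilon=0$. We therefore ask: \emph{do the solutions of \eqref{eq:WZ} converge as $h,\epsilon\to0$ with nothing subtracted, and if so, to what?}

The drift $K(\epsilon)\rho$ diverges, but it also moves the solution toward points where $\rho$ vanishes. This feedback produces a limit. For example, if $\sigma(y)=2+\sin y$ and $y_0=0$, then $Y^n_t\to\pi/2$ for every $t>0$, regardless of $b$, of $H$, and of the relative sizes of $h$ and $\epsilon$. Our contributions are as follows.

First, Theorem~\ref{thm:main} identifies the limit for scalar equations. The solution instantly climbs every slope of $|\sigma|$ and passes through its inflection points. On an interval where $\sigma$ is constant, it follows a Volterra equation with additive noise and is reflected at the end through which it entered. On reaching the other end it jumps to the next such interval. It never passes a local maximum. The Stratonovich solutions $Y^{(\epsilon)}$ have the same limit.

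Second, within our class of completely monotone kernels, this behavior occurs exactly when $K(0+)=\infty$. Every bounded kernel in the class gives the usual corrected equation (Proposition~\ref{prop:bounded}), whereas a singularity as weak as $\log(1+1/t)$ gives the limit just described.

Third, Theorem~\ref{thm:systems} treats systems with the fractional kernel. After an initial layer described by a deterministic fractional equation, the solution has Gaussian fluctuations of size $(h+\epsilon)^{H(1-2H)/(1+2H)}$ around a stable zero of $\rho$, provided that zero attracts the initial value.

Two lines of earlier work are relevant. The first concerns smooth approximation of noise and begins with \citet{WZ}. For regular Volterra kernels, \citet{LJP} give a strong rate and \citet{DYJ} a weak rate. For rough kernels, the closest work is that of \citet{BFGMS}. They observe that Stratonovich integrals of functions of a rough fractional process diverge in general, and they recover It\^o limits by subtracting counterterms. To our knowledge, the limit of the uncorrected equation \eqref{eq:WZ} has not been identified before.

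The second line concerns divergent drifts and constraints. \citet{HRW} showed that the unrenormalized two-dimensional Allen--Cahn equation with additive noise converges to zero as a distribution. Our deterministic limits are analogous to theirs, but they depend on the initial value and hold in a locally uniform sense. \citet{Kat} studied equations without memory that are forced onto a manifold by a large drift. A Skorokhod problem with the regulator under a kernel satisfying $K(0)=1$ appears in \citet{WC}. Our proofs use the comparison method for reflected equations of \citet{NP}, a maximum principle of the type found in \citet{Zacher} and \citet{Luchko}, and the fractional stability theory of \citet{Mat} and \citet{CDST}.

Section~\ref{sec:limit} states and proves the convergence theorem. Section~\ref{sec:systems} derives the rate and the fluctuations, and Section~\ref{sec:conclusion} discusses the scope of the results.

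\section{The Wong--Zakai Limit}\label{sec:limit}

\subsection{Setting and Main Theorem}

Let $B$ be an $m$-dimensional Brownian motion for a filtration $(\F_t)$ satisfying the usual conditions. Fix $T>0$, $H\in(0,1/2)$ and $y_0\in\R^d$. Our standing assumptions are
\begin{equation}\label{eq:ass}
\begin{gathered}
K:(0,\infty)\to(0,\infty)\text{ is completely monotone},\qquad K(t)\le Ct^{H-1/2}\text{ for }t\le1,\\
b:\R^d\to\R^d\text{ is bounded and Lipschitz},\qquad \sigma\in C_b^2(\R^d;\R^{d\times m}).
\end{gathered}
\end{equation}
Take any sequences $h=h_n\to0$ and $\epsilon=\epsilon_n\to0$ with $T/h_n\in\mathbb N$ and $\epsilon_n\ge0$. Put $\ell=\ell_n:=h_n+\epsilon_n$, which we may assume to be at most $1$. Picard iteration gives a unique continuous solution $Y^n$ of \eqref{eq:WZ}. All kernels are extended by zero to $(-\infty,0]$, and $*$ denotes convolution on $[0,\infty)$. We write $\hB$ for the continuous version of $\int_0^tK(t-s)\,dB_s$.

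For fixed $\epsilon>0$, \citet[Theorem~2.1]{LJP} prove that the Stratonovich equation with kernel $K_\epsilon$ has a unique solution $Y^{(\epsilon)}$, and that the solutions of \eqref{eq:WZ} on dyadic meshes converge to it in $L^2(\Omega;C([0,T];\R^d))$.

If $K(0+)=\infty$, there is a locally integrable, completely monotone function $L$ with $K*L=1$ \citep[Chapter~5, Theorem~5.4]{GLS}. For bounded measurable $u$, let $\D u$ be the distributional derivative of the continuous function $L*u$. Thus ``$\D u\le g$ on an open set'' means that $L*u-\int_0^\cdot g$ is nonincreasing on each interval in that set. We have
\[
\D(K*g)=g,\qquad \D\one_{[s,T]}=L(\cdot-s),\qquad L*\hB=B,
\]
the last identity by the stochastic Fubini theorem.

For the main theorem, let $d=m=1$ and assume that
\begin{equation}\label{eq:scalar}
\rho(y_0)\ne0,\quad\text{and each bounded interval meets finitely many components of }\{\sigma'=0\}.
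\end{equation}
By changing the signs of $\sigma$, $B$ and $Y^n$, we may suppose that $\sigma(y_0)>0$ and $\sigma'(y_0)>0$. Set
\[
c_*:=\sup\{y\ge y_0:\sigma'\ge0\text{ on }[y_0,y]\}\in(y_0,\infty].
\]
A \emph{flat} is a component of $\{\sigma'=0\}$ lying between $y_0$ and $c_*$. We write it as $[a,c]$, allowing $a=c$ and, for a half-line, $c=\infty$. The flat with $c=c_*$ is the \emph{summit}; it exists whenever $c_*<\infty$. The \emph{terraces} are the summit and the flats of positive length. List them from left to right as $J_i=[a_i,c_i]$, $i\ge1$. If there are exactly $i\ge0$ terraces, put $a_{i+1}:=\infty$.

\begin{definition}[Staircase]\label{def:stair}
A \emph{staircase} is a function $X:(0,T]\to(-\infty,\infty]$, together with $\theta_0=0$ and times $\theta_1\le\theta_2\le\cdots\le T$, one for each terrace, such that $X=\infty$ outside $\bigcup_i(\theta_{i-1},\theta_i]$ and the following hold whenever $\theta_{i-1}<T$.
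\begin{enumerate}[label=(\alph*)]
\item We have $\theta_i>\theta_{i-1}$. On $(\theta_{i-1},\theta_i]$ the function $X$ is continuous with values in $J_i$, and $X_{\theta_{i-1}+}=a_i$.
\item On $(\theta_{i-1},\theta_i)$,
\[
\D\bigl(X-y_0-\sigma(a_i)\hB\bigr)\ \begin{cases}\le b(X)&\text{where }X>a_i,\\ \ge b(X)&\text{where }X<c_i.\end{cases}
\]
\item If $J_i$ is the summit, then $\theta_i=T$. Otherwise $X<c_i$ on $(\theta_{i-1},\theta_i)$, and $X_{\theta_i}=c_i$ unless $\theta_i=T$.
\end{enumerate}
We denote by $\Theta$ the closure of $\{0\}\cup\{\theta_i:J_i\text{ is not the summit}\}$.
\end{definition}

Condition (b) describes a Volterra equation with additive noise and a reflecting force that acts through the kernel. The memory of earlier terraces is retained.

\begin{theorem}[Convergence without renormalization]\label{thm:main}
Let $d=m=1$ and $K(0+)=\infty$, and assume \eqref{eq:ass} and \eqref{eq:scalar}.
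\begin{enumerate}
\item Almost surely there is exactly one staircase $X$, and $X$ is adapted.
\item For every $\delta>0$,
\[
\sup\bigl\{|\arctan Y^n_t-\arctan X_t|:t\in[0,T],\ \operatorname{dist}(t,\Theta)\ge\delta\bigr\}\longrightarrow0
\]
in probability, with the convention $\sup\emptyset=0$.
\item The same convergence holds for $Y^{(\epsilon)}$ as $\epsilon\to0$.
\end{enumerate}
\end{theorem}

The arctangent serves only to accommodate the value $\infty$. The proof splits the noise term into a stochastic integral and a remainder whose sign is known pathwise. No expansion to an order depending on $H$ is needed.

\subsection{A Decomposition of the Noise Term}

This subsection uses only \eqref{eq:ass}, in any dimension. We drop the index $n$ from $Y^n$ and related processes. Write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, $\|\cdot\|_\infty$ for the supremum over time, and $[\cdot]_\gamma$ for the H\"older seminorm. The notation $Z=O(\ell^{H-})$ means that $\|\|Z\|_\infty\|_p\le C_{p,\gamma}\ell^\gamma$ for all $p<\infty$ and $\gamma\in(0,H)$, and $O(h^{H-})$ is defined likewise. Let $\us:=h\lfloor s/h\rfloor$, and let $\Pi$ replace a function by its average on each mesh interval. Set
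\[
\kappa(t):=\int_0^tK_\epsilon(s)\,ds,\qquad \lambda:=\frac2{h^2}\int_0^h\kappa(t)\,dt.
\]
The number $\lambda$ is a weighted average of $K_\epsilon$ over $(0,h)$, and $\kappa$ is concave. Hence
\begin{equation}\label{eq:lambda}
\kappa(h)\le\lambda h\le2\kappa(h),\qquad K(\ell)\le\lambda\le C\ell^{H-1/2},\qquad \lambda\to K(0+).
\end{equation}

For a nonnegative nonincreasing $F$ and $p\ge1$, the inequality $(x-y)^p\le x^p-y^p$ for $x\ge y\ge0$ gives $\int_0^\infty|F(s)-F(s+\delta)|^p\,ds\le\int_0^\delta F^p$. Fix $r:=1/(1-H)$, with conjugate exponent $r'$. Uniformly in $\epsilon\in[0,1]$ and $\delta\in[0,T]$, it follows that
\begin{equation}\label{eq:kernel}
\begin{aligned}
\|K_\epsilon(\cdot+\delta)-K_\epsilon\|_{L^2(\R)}&\le C\delta^H,&\|K-K_\epsilon\|_{L^2(\R)}&\le C\epsilon^H,\\
\|K_\epsilon(\cdot+\delta)-K_\epsilon\|_{L^r(\R)}&\le C\delta^{1/2},&\|K-K_\epsilon\|_{L^r(\R)}&\le C\epsilon^{1/2}.
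\end{aligned}
\end{equation}
For any $F$, Jensen's inequality gives
\begin{equation}\label{eq:Pi}
\|F-\Pi F\|_{L^p(0,T)}\le2\sup_{|\delta|\le h}\|F(\cdot+\delta)-F\|_{L^p(\R)}.
\end{equation}

Call a measurable process $\psi$ \emph{mesh-predictable} if $\psi_s$ is $\F_{\us}$-measurable for each $s$. For such a bounded $\psi$, deterministic $F\in L^2$ and $p\ge2$, the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{eq:BDG}
\int_0^TF\psi\dot B^n\,ds=\int_0^T\Pi(F\psi)\,dB,\qquad
\Bigl\|\int_0^TF\psi\dot B^n\,ds\Bigr\|_p^2\le C_p\int_0^T|F(s)|^2\|\psi_s\|_p^2\,ds.
\end{equation}
If $|\psi|\le M$ and $\gamma<H$, Kolmogorov's criterion therefore yields
\begin{equation}\label{eq:holder}
\begin{gathered}
\bigl\|[K*(\psi\dot B^n)]_\gamma\bigr\|_p+\bigl\|[K_\epsilon*(\psi\dot B^n)]_\gamma\bigr\|_p\le CM,\\
(K-K_\epsilon)*(\psi\dot B^n)=O(\ell^{H-}),\qquad K*\dot B^n-\hB=O(\ell^{H-}).
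\end{gathered}
\end{equation}
For the second line, note that by \eqref{eq:kernel}--\eqref{eq:BDG} the increments of both processes have $L^p$ norm at most $C\min(\ell,|t-s|)^H\le C\ell^\gamma|t-s|^{H-\gamma}$.

Removing the contribution of the current mesh interval from $Y$ gives the mesh-predictable process
\[
P_s:=y_0+\int_0^{\us}K_\epsilon(s-v)\bigl(b(Y_v)+\sigma(Y_v)\dot B^n_v\bigr)\,dv.
\]
Define
\begin{align*}
q^{jk}_s&:=\frac{2\kappa(s-\us)}{\lambda}\,\dot B^{n,j}_s\dot B^{n,k}_s,\\
G^{jk}_s&:=\frac12\Bigl(\int_0^1D\sigma_j\bigl(P_s+u(Y_s-P_s)\bigr)du\Bigr)\frac1{\kappa(s-\us)}\int_{\us}^sK_\epsilon(s-v)\sigma_k(Y_v)\,dv,
\end{align*}
where the last average is read as $\sigma_k(Y_s)$ at mesh points. Finally, put
\begin{equation}\label{eq:U}
W:=K*(\sigma(P)\dot B^n),\qquad f:=\lambda\sum_{j,k}G^{jk}q^{jk},\qquad U:=y_0+W+K*(b(Y)+f).
\end{equation}

\begin{lemma}\label{lem:decomp}
The following estimates hold.
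\begin{enumerate}
\item The processes $Y_s-P_s$ and $Y_s-Y_{\us}$ are $O(h^{H-})$, and $Y-U=O(\ell^{H-})$.
\item If $\psi$ is mesh-predictable, constant on mesh intervals and bounded uniformly in $n$, then $\lambda K*(\psi(q^{jk}-\delta_{jk}))=O(\ell^{H-})$.
\item There are processes $e,w=O(\ell^{H-})$, with $w$ continuous and $w_0=0$, such that
\begin{equation}\label{eq:averaged}
Y=y_0+W+K*\bigl(b(Y)+\lambda\rho(Y)+\lambda e\bigr)+w.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|Y_s-P_s|\le C\kappa(h)(1+|\dot B^n_s|)$. Since $\kappa(h)\le Ch^{H+1/2}$ and $\|\|\dot B^n\|_\infty\|_p\le Ch^{-1/2-1/p}$ for every $p$, this is $O(h^{H-})$. Put $g:=b(Y)+(\sigma(Y)-\sigma(P))\dot B^n$. Then
\[
Y=y_0+K_\epsilon*(\sigma(P)\dot B^n)+K_\epsilon*g,\qquad \sup_s\|g_s\|_p\le C(1+\kappa(h)/h)\le C\ell^{H-1/2}.
\]
By H\"older's inequality and \eqref{eq:kernel}, the oscillation of $K_\epsilon*g$ on any mesh interval is at most $Ch^{1/2}\|g\|_{L^{r'}(0,T)}$, and $\|(K-K_\epsilon)*g\|_\infty\le C\epsilon^{1/2}\|g\|_{L^{r'}(0,T)}$. These bounds have $L^p$ norms at most $Ch^H$ and $C\ell^H$. Substituting the integral expression for $Y_s-P_s$ into the mean value formula gives
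\begin{equation}\label{eq:rem}
|g-b(Y)-f|\le C\kappa(h)|\dot B^n|=O(h^{H-}).
\end{equation}
Together with \eqref{eq:holder}, this proves the first assertion.

For the second, write $F_t:=K(t-\cdot)$ and $\tilde q:=q^{jk}-\delta_{jk}$. By \eqref{eq:lambda}, $\sup_s\|\tilde q_s\|_p\le C$. On a mesh interval with Brownian increment $\Delta B$, the definition of $\lambda$ gives $\Pi\tilde q=\Delta B^j\Delta B^k/h-\delta_{jk}$, which is centered. Now
\[
K*(\psi\tilde q)(t)=\int_0^T(F_t-\Pi F_t)\psi\tilde q\,ds+\int_0^TF_t\,\psi\,\Pi\tilde q\,ds.
\]
The first term is at most $Ch^{1/2}\|\tilde q\|_{L^{r'}(0,T)}$, uniformly in $t$. The second is a sum of martingale differences, and Burkholder's inequality bounds its increment between $t$ and $t'$ by $Ch^{1/2}|t-t'|^H$ in $L^p$. Kolmogorov's criterion and $\lambda h^{1/2}\le C\ell^H$ give the claim.

Finally, let $\psi^{jk}_s:=\frac12(D\sigma_j\sigma_k)(Y_{\us})$. By the first assertion and the bounds $\|\|q^{jk}\|_\infty\|_p\le Ch^{-1/p}$, we have $(G^{jk}-\psi^{jk})q^{jk}=O(h^{H-})$ and $\sum_j\psi^{jj}-\rho(Y)=O(h^{H-})$. Applying the second assertion to each $\psi^{jk}$ gives \eqref{eq:averaged}.
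\end{proof}

\subsection{A Maximum Principle and Uniqueness}

From here through Section~\ref{sec:complete}, the assumptions of Theorem~\ref{thm:main} are in force.

\begin{lemma}\label{lem:max}
Let $0\le s<S\le T$ and $\mu,\beta,M\ge0$. Let $u$ be bounded and measurable on $[0,S]$ and continuous on $[s,S]$, and put $\mathcal O:=\{t\in(s,S):u_t>\mu\}$.
\begin{enumerate}
\item If $u\le\mu$ on $[0,s]$ and $\D u\le\beta$ on $\mathcal O$, then $u\le\mu+\beta\int_0^{S-s}K$. If this bound is less than $\mu'$, it suffices to assume $\D u\le\beta$ on $\mathcal O\cap\{u<\mu'\}$.
\item Let $s_0=0$ or $0<s_0<s$. If $u\le\mu$ on $[s_0,s]$ and $\D u\le Mu$ on $\mathcal O$, then
\[
\max_{[s,S]}u\le C_M\Bigl(\mu+|L'(s-s_0)|\int_0^{s_0}(u_t-\mu)^+dt\Bigr).
\]
The last term is zero if $s_0=0$, and $C_M$ depends only on $M$, $K$ and $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the first assertion with $\beta=0$, and suppose that $\max_{[s,S]}u>\mu$. Let $t_1$ be the first time this maximum is attained, and let $s_1$ be the last time in $[s,t_1]$ at which $u\le\mu$. Then $\mu_1:=\mu\vee\max_{[s,s_1]}u<u_{t_1}$. Put $v:=(u-\mu_1)\one_{(s_1,t_1]}$. For $t\in[s_1,t_1]$,
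\[
(L*v)_t=(L*u)_t-\mu_1\int_0^tL+\int_0^{s_1}L(t-t')(\mu_1-u_{t'})\,dt'.
\]
Each of the three terms is nonincreasing in $t$. Since $L*v$ vanishes on $[0,s_1]$, it is nonincreasing on $[0,t_1]$, and so is $K*L*v=\int_0^\cdot v$. This contradicts $v_{t_1}>0$.

Next suppose that $u\le\mu$ on $[0,s]$ and $\D u\le g$ on $\mathcal O$, where $g\ge0$ is bounded and vanishes on $[0,s]$. The case just proved, applied to $u-K*g$, gives $u\le\mu+K*g$. Taking $g=\beta\one_{(s,S]}$ proves the first bound. Its localized form follows by stopping when $u$ first reaches $\mu'$.

For the second assertion, replace $u$ by $u\wedge\mu$ on $[0,s_0)$. On $(s,S)$ this increases $\D u$ by at most $\beta_0:=|L'(s-s_0)|\int_0^{s_0}(u-\mu)^+$. Put $u^*_t:=\mu\vee\max_{[s,t]}u$ and $g:=(\beta_0+Mu^*)\one_{(s,S]}$. Since $K*g$ is nondecreasing, we obtain $u^*\le\mu+K*g$. The Cauchy--Schwarz and Gronwall inequalities give the result.
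\end{proof}

This implies uniqueness in Definition~\ref{def:stair}, one terrace at a time. Suppose that $X$ and $X'$ agree up to $\theta_{i-1}<T$. Then $u:=X-X'$ vanishes up to that time and is continuous on $[\theta_{i-1},\theta_i\wedge\theta_i']$. Where $u>0$, we have $X>a_i$ and $X'<c_i$, so $\D u\le\operatorname{Lip}(b)u$. Lemma~\ref{lem:max}(2) and symmetry give $u=0$, and (c) gives $\theta_i=\theta_i'$.

\subsection{Reduction to Pathwise Statements}\label{sec:good}

Every subsequence has a further subsequence with $\sum_n\ell_n<\infty$, and Definition~\ref{def:stair} does not involve $n$. We may therefore assume that $\sum_n\ell_n<\infty$. Every $O(\ell^{H-})$ term then tends to zero uniformly, almost surely.

For a flat $J=[a,c]$ and $\eta\in\{2^{-k}:k\ge1\}$, let $\pi$ be the projection onto the closed $\eta$-neighborhood $J^\eta$ of $J$, and set
\[
W^{J,\eta}:=K*\bigl(\sigma(\pi P)\dot B^n\bigr).
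\]
All values of $\eta$ below are of this form. Since $|\sigma(\pi P)-\sigma(a)|\le C\eta^2$, the bound \eqref{eq:holder} shows that the random variables
\[
[W]_{H/2}\qquad\text{and}\qquad\sum_\eta\eta^{-3/2}\bigl\|W^{J,\eta}-\sigma(a)K*\dot B^n\bigr\|_\infty
\]
have expectations bounded in $n$.

For each terrace $J_i$ other than the summit, we also use the coefficient $\sigma^{[i]}:=\sigma(\cdot\wedge c_i)$. It satisfies our assumptions, and its terraces are $J_1,\dots,J_{i-1}$ and the summit $[a_i,\infty)$. Let $\Xi_n$ be the sum of the above variables over the coefficients $\sigma,\sigma^{[1]},\sigma^{[2]},\dots$ and their flats, with positive weights chosen so that $\sup_n\E\Xi_n<\infty$.

For a fixed sample point, call a subsequence \emph{good} if $\Xi_n$ is bounded along it. By Fatou's lemma, good subsequences exist almost surely, and one can be chosen measurably. It suffices to prove that, almost surely, $Y^n$ converges to a staircase along every good subsequence. Indeed, the staircase is then measurable. If $\Delta_n$ is the supremum in Theorem~\ref{thm:main}, then $\Delta_n\one_{\{\Xi_n\le M\}}\to0$ almost surely for each $M$, while $\PP(\Xi_n>M)\le C/M$. Adaptedness also follows. The same argument gives $\int_0^t\arctan Y^n\to\int_0^t\arctan X$ in probability, the left side is $\F_{t+h}$-measurable, and $X$ is left-continuous.

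Outside a null set, the following facts hold along every good subsequence.
\begin{enumerate}[label=(G\arabic*)]
\item We have $\D(U-y_0-W)=b(Y)+f$, where $f=\lambda Gq$, $q\ge0$ and $\lambda\to\infty$. The functions $Y-U$, $P-U$, $G-\rho(U)$ and $K*(q-1)$ tend to zero uniformly.
\item For each $\eta$ there are continuous functions $\widetilde W$, vanishing at zero, with $\|W-\widetilde W\|_\infty\le\eta$ and with $\D\widetilde W$ bounded uniformly in $n$.
\item At times when $P\in J^\eta$, we have $\D(U-y_0-W^{J,\eta})=b(Y)+f$. Moreover, $\limsup_n\|W^{J,\eta}-\sigma(a)\hB\|_\infty\le C\eta^{3/2}$, with $C$ independent of $\eta$.
\item For each $\eta$ and all large $n$, we have $f_t\ge0$ whenever $\sigma\ge0$ and $\sigma'\ge0$ on $[U_t-\eta,U_t+\eta]$. Likewise $f_t\le0$ whenever $\sigma\ge0$ and $\sigma'\le0$ there.
\item For each rational $s\in(0,T)$ and each $M\in\mathbb N$, the function $t\mapsto\int_s^tK(t-v)(dB_v-M\,dv)$ is positive at times arbitrarily close to $s$.
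\end{enumerate}
Properties (G1), (G3) and (G4) follow from \eqref{eq:holder}, Lemma~\ref{lem:decomp} and the formula for $G$. For (G2), interpolate the equicontinuous functions $W$ linearly on a fixed fine grid, and use $\D\widetilde W=L*\widetilde W'$. The Gaussian variable in (G5) has a mean of absolute value at most $M\sqrt{t-s}$ times its standard deviation. It is thus positive with probability tending to $1/2$ as $t\downarrow s$, and Blumenthal's zero--one law gives (G5).

In the next two subsections we fix such a sample point and a good subsequence. All $o(1)$ terms are uniform on the stated time intervals.

\subsection{Climbing Slopes and Leaving Flats}

\begin{lemma}\label{lem:barrier}
Let $\varphi$ be bounded and measurable on $[0,T]$ and continuous on $[s,T]$, where $s<T$. Suppose that $\rho(\varphi)>0$ on $[s,T]$ and that $\D(\varphi-y_0)$ is bounded above on $(s,T)$. If $U\ge\varphi-o(1)$ on $[0,s]$, then the same holds on $[0,T]$. Similarly, the bound $U\le\varphi+o(1)$ extends from $[0,s]$ to $[0,T]$ if $\rho(\varphi)<0$ and $\D(\varphi-y_0)$ is bounded below.
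\end{lemma}

\begin{proof}
Take $\eta$ so small that $\rho$ has a positive lower bound within distance $6\eta$ of $\varphi([s,T])$. With $\widetilde W$ from (G2), set
\[
u:=\varphi-U+W-\widetilde W+MK*(q-1).
\]
For a sufficiently large $M$ independent of $n$, we have on $(s,T)$
\[
\D u=\D(\varphi-y_0)-\D\widetilde W-b(Y)-M+(M-\lambda G)q\le(M-\lambda G)q.
\]
For large $n$, $|u-(\varphi-U)|\le2\eta$, and $u\le3\eta$ on $[0,s]$. At later times with $3\eta<u<4\eta$, we have $|\varphi-U|\le6\eta$, so $\lambda G\ge M$ for large $n$, and $\D u\le0$. Lemma~\ref{lem:max}(1) gives $u\le3\eta$, and hence $U\ge\varphi-5\eta$. For the upper bound, use $u:=U-\varphi-W+\widetilde W+MK*(q-1)$.
\end{proof}

Take $s=0$ and $\varphi\equiv y_0$. If $c_*<\infty$, take also $\varphi\equiv z$ with $z$ slightly larger than $c_*$. Then $\rho(z)<0$ by \eqref{eq:scalar}, and $\D(z-y_0)\ge0$. We obtain
\begin{equation}\label{eq:confine}
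y_0-o(1)\le U\le c_*+o(1)\quad\text{on }[0,T].
\end{equation}
Say that a level $z\le\infty$ is \emph{secured at time $\theta$} if $\liminf_n\min_{[t,T]}U\ge z$ for every $t\in(\theta,T]$.

\begin{lemma}\label{lem:climb}
Let $y_0\le z<z'\le\infty$, with $\rho>0$ on $[z,z')$. If $U\ge z-o(1)$ on an interval $[s,s']$ of positive length, then $z'$ is secured at time $s'$.
\end{lemma}

\begin{proof}
Fix $z''\in(z,z')$ and $s''\in(s,s')$. Let $\varphi$ equal $y_0$ on $[0,s)$, $z$ on $[s,s'']$ and $z''$ on $[s',T]$, and let it be linear on $[s'',s']$. On $(s'',T)$, the function $\D(\varphi-y_0)$ is the sum of $(z-y_0)L(\cdot-s)$ and the convolution of $L$ with a bounded function. It is therefore bounded, and Lemma~\ref{lem:barrier} applies from time $s''$. Let $z''\uparrow z'$.
\end{proof}

For a flat $J$ other than the summit, let $J^+$ be the left endpoint of the next flat, or $\infty$ if there is none. The next lemma shows that any overshoot of $J$ is permanent. The point is that an overshoot of size $\eta$ exceeds the error $\eta^{3/2}$ in (G3).

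\begin{lemma}\label{lem:escape}
Let $J=[a,c]$ be a flat other than the summit, let $a$ be secured at time $\theta$, and let $\theta<s_0<s<S\le T$. Let $\varphi$ be bounded and measurable on $[0,S]$ and continuous on $[s,S]$, with $\varphi_s\le c<\varphi_S$ and
\[
\D\bigl(\varphi-y_0-\sigma(a)\hB\bigr)\le b(\varphi)\quad\text{on }(s,S).
\]
If $(\varphi-U)^+\to0$ in $L^1(0,s_0)$ and uniformly on $[s_0,s]$, then $J^+$ is secured at time $S$.
\end{lemma}

\begin{proof}
For small $\eta$, let $S_\eta\in(s,S)$ be the first time after $s$ at which $\varphi=c+\eta/2$. Set
\[
\mu:=\eta^{5/4},\qquad u:=\varphi-U+W^{J,\eta}-\sigma(a)\hB.
\]
For small $\eta$ and then large $n$, both $|u-(\varphi-U)|$ and $|Y-U|$ are at most $\mu/2$. Thus $u\le\mu$ on $[s_0,s]$ for large $n$, and $\int_0^{s_0}(u-\mu)^+\to0$.

At times in $(s,S_\eta)$ with $u>\mu$, we have $a-o(1)\le U<\varphi\le c+\eta/2$. Hence $P\in J^\eta$ and $f\ge0$ there, and
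\[
\D u\le b(\varphi)-b(Y)\le\operatorname{Lip}(b)(u+\mu)\le2\operatorname{Lip}(b)u.
\]
By Lemma~\ref{lem:max}(2), $U\ge\varphi-C\eta^{5/4}$ on $[s,S_\eta]$ for large $n$, with $C$ independent of $\eta$. Choose $\eta$ so that also $C\eta^{5/4}\le\eta/8$. Then $U\ge c+\eta/4$ on a fixed interval ending at $S_\eta$, and Lemma~\ref{lem:climb} applies.
\end{proof}

\begin{lemma}\label{lem:next}
The level $a_1$ is secured at time $0$. If $J_i$ is not the summit and $J_i^+$ is secured at time $\theta$, then so is $a_{i+1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:confine} and Lemma~\ref{lem:climb}, the left endpoint of the first flat, or $\infty$ if there is none, is secured at time $0$. Flats do not accumulate. It therefore suffices to consider a one-point flat $J=\{a\}$, other than the summit, with $a$ secured at time $\theta<T$, and to show that $J^+$ is secured at the same time. Choose $\theta<s_0<s<T$ with $s$ rational, and put
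\begin{equation}\label{eq:sub}
\varphi_t:=y_0+(a-y_0)\one_{[s_0,T]}(t)+\sigma(a)\int_s^{t\vee s}K(t-v)(dB_v-M\,dv).
\end{equation}
On $(s,T)$ we have $\D(\varphi-y_0-\sigma(a)\hB)=(a-y_0)L(\cdot-s_0)-\sigma(a)M$, which is at most $-\|b\|_\infty$ for large $M$. Also $U\ge\varphi-o(1)$ on $[0,s]$. By (G5), Lemma~\ref{lem:escape} applies with $S$ arbitrarily close to $s$. Let $s\downarrow\theta$.
\end{proof}

\subsection{Reflection on the Summit}

\begin{lemma}\label{lem:summit}
Let $J=[a,c]$ be the summit, and let $a$ be secured at time $\theta<T$. Suppose that $U$ converges almost everywhere on $(0,\theta)$ and that $\limsup_n\max_{[0,t]}U\le a$ for every $t<\theta$. Then
\begin{equation}\label{eq:entrance}
\lim_{t\downarrow\theta}\limsup_n\max_{[0,t]}U\le a.
\end{equation}
Moreover, $U$ converges uniformly on $[t,T]$ for every $t>\theta$, and its limit $X$ satisfies (a) and (b) of Definition~\ref{def:stair} on $(\theta,T]$.
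\end{lemma}

\begin{proof}
If $a=c$, the assertions follow from \eqref{eq:confine}, and (b) is empty. Suppose that $a<c$.

\emph{Entrance.} Take $6\eta<c-a$ and put $u:=U-a-W+\widetilde W$. Where $2\eta<u<4\eta$, we have $a+\eta<U<a+5\eta$, so $f=0$ by (G4). At these times
\[
\D u=b(Y)+\D\widetilde W-(a-y_0)L\le\beta
\]
for a constant $\beta$ independent of $n$. Choose $\delta\in(0,T-\theta)$ with $\beta\int_0^{2\delta}K\le\eta$. For large $n$ we have $u\le2\eta$ on $[0,(\theta-\delta)^+]$. Lemma~\ref{lem:max}(1) gives $U\le a+4\eta$ on $[0,\theta+\delta]$, which proves \eqref{eq:entrance}.

\emph{Convergence.} Fix $t>\theta$ and a small $\eta$. By \eqref{eq:entrance}, there are $\theta<s_0<s<t$ such that $|U-a|\le\eta$ on $[s_0,s]$ for large $n$. By \eqref{eq:confine}, both $U$ and $P$ lie in $J^\eta$ on $[s_0,T]$ for large $n$. For two large indices $n,n'$, set
\[
u:=U^n-U^{n'}-\bigl(W^{n,J,\eta}-W^{n',J,\eta}\bigr),\qquad \mu:=4\eta.
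\]
The term in parentheses has absolute value at most $\eta$ by (G3). Thus $u\le\mu$ on $[s_0,s]$, and $\int_0^{s_0}(u-\mu)^+\to0$ as $n,n'\to\infty$ by bounded convergence.

At times in $(s,T)$ with $u>\mu$, we have $U^n-U^{n'}>3\eta$. It follows that $U^n>a+2\eta$ and $U^{n'}<c-2\eta$. By (G4), $f^n\le0\le f^{n'}$, and so
\[
\D u\le b(Y^n)-b(Y^{n'})\le2\operatorname{Lip}(b)u.
\]
Lemma~\ref{lem:max}(2) and symmetry give $\limsup_{n,n'}\max_{[t,T]}|U^n-U^{n'}|\le C\eta$, with $C$ independent of $\eta$. Hence $U$ converges uniformly on $[t,T]$. The limit is continuous on $(\theta,T]$ with values in $J$, and $X_{\theta+}=a$ by \eqref{eq:entrance}.

\emph{The limiting equation.} Consider a compact subinterval of $(\theta,T)$ on which $X>a$. For large $n$ we have $f\le0$ and $P\in J^\eta$ there, so
\[
L*(U-y_0-W^{J,\eta})-\int_0^\cdot b(Y_v)\,dv
\]
is nonincreasing on it. Since $U\to X$ boundedly and almost everywhere on $(0,T)$, we can let $n\to\infty$ and then, by (G3), $\eta\to0$. This gives the first inequality in (b). The second follows in the same way from $f\ge0$.
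\end{proof}

\subsection{Proof of the Convergence Theorem}\label{sec:complete}

We prove the following statement by induction on $i\ge0$, simultaneously for those of the coefficients $\sigma,\sigma^{[1]},\sigma^{[2]},\dots$ that have at least $i$ terraces other than the summit.

\begin{quote}
$(\mathrm H_i)$ Almost surely, there is a function $X$ on $(0,\theta_i]$ satisfying (a)--(c) for the first $i$ terraces. Along every good subsequence, $U\to X$ locally uniformly on $(0,\theta_i)\setminus\{\theta_1,\dots,\theta_{i-1}\}$, we have $\limsup_n\max_{[0,t]}U\le c_i$ for $0\le t<\theta_i$, and $a_{i+1}$ is secured at time $\theta_i$.
\end{quote}

For $i=0$ only the last assertion has content, and it is Lemma~\ref{lem:next}. Assume $(\mathrm H_{i-1})$. If $J_i$ is the summit, then Lemma~\ref{lem:summit}, applied when $\theta_{i-1}<T$, shows that $Y^n$ converges to a staircase along every good subsequence. By Section~\ref{sec:good}, the first two parts of the theorem then hold for this coefficient.

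Suppose that $J_i$ is not the summit. The preceding case applies to $\sigma^{[i]}$. Denote its approximations by $\bar Y^n$ and its staircase, which is adapted and has bounded paths, by $\bar X$. By uniqueness, $\bar X=X$ up to $\theta_{i-1}$. Let $\theta_i$ be the first time at which $\bar X=c_i$, or $T$ if there is none, and extend $X$ by $\bar X$ up to $\theta_i$.

For $t<\theta_i$, the induction hypothesis and Lemma~\ref{lem:summit} give $\limsup_n\max_{[0,t]}\bar Y^n<c_i$. The two coefficients agree below $c_i$, so $Y^n=\bar Y^n$ on $[0,t]$ for large $n$. This proves all of $(\mathrm H_i)$ except that $a_{i+1}$ is secured when $\theta_i<T$. For that we need the following fact:
\begin{equation}\label{eq:cross}
\text{almost surely on }\{\theta_i<T\},\qquad\inf\{t:\bar X_t>c_i\}=\theta_i.
\end{equation}

Fix rationals $0<s<s'<t<T$, and let $\mathcal A$ be the event that $\theta_{i-1}<s$ and $\bar X>a_i$ on $[s,t]$. Put
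\[
\Lambda:=L*(\bar X-y_0),\qquad \widetilde B_v:=B_v-B_s+\frac1{\sigma(a_i)}\int_s^vb(\bar X_u)\,du\quad(v\ge s).
\]
On $\mathcal A$, condition (b) holds with equality on $(s,t)$, so $\Lambda_v=\Lambda_{v\wedge s}+\sigma(a_i)\widetilde B_{v\vee s}$ for $v\le t$. Convolving with $K$ and differentiating gives
\begin{equation}\label{eq:free}
\bar X_v=\chi_v+\sigma(a_i)\int_s^vK(v-u)\,d\widetilde B_u,\qquad s<v\le t.
\end{equation}
Here $\chi:=y_0+(K*\Lambda_{\cdot\wedge s})'$ is smooth on $(s,\infty)$ and $\F_s$-measurable.

Since $b$ is bounded, Girsanov's theorem provides an equivalent measure under which $\widetilde B$ is a Brownian motion independent of $\F_s$. On $[s,t]$, write $\widetilde B_v$ as a Brownian bridge plus $\zeta(v-s)$, where $\zeta$ is an independent Gaussian variable. Given $\F_s$ and the bridge, the maximum over $[s',t]$ of the right side of \eqref{eq:free} is strictly increasing in $\zeta$. It therefore equals $c_i$ with probability zero. Thus $\mathcal A\cap\{\max_{[s',t]}\bar X=c_i\}$ is a null event. If \eqref{eq:cross} fails, one of these countably many events occurs. This proves \eqref{eq:cross}.

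On $\{\theta_i<T\}$ we can now choose $\theta_{i-1}<s_0<s<\theta_i<S$, with $S$ arbitrarily close to $\theta_i$, such that $\bar X>a_i$ on $[s,S]$ and $\bar X_S>c_i$. Lemma~\ref{lem:escape} with $\varphi=\bar X$ shows that $J_i^+$ is secured at time $\theta_i$. By Lemma~\ref{lem:next}, so is $a_{i+1}$. This proves $(\mathrm H_i)$.

If $\sigma$ has a summit, the induction reaches it after finitely many steps. Otherwise, either $a_{i+1}=\infty$ for some $i$, or $a_i\to\infty$. In both cases the level $\infty$ is secured at time $\sup_i\theta_i$. The first two parts of Theorem~\ref{thm:main} follow.

For the third part, let $\epsilon_n\to0$ be positive. By the theorem of \citet{LJP} quoted above, we can choose dyadic meshes $h_n\to0$ with $\E\|Y^n-Y^{(\epsilon_n)}\|_\infty^2\le\epsilon_n^2$. The second part applies to this sequence.\qed

\begin{corollary}[Deterministic limits]\label{cor:freeze}
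In Theorem~\ref{thm:main}, suppose that the zeros of $\sigma'$ are isolated and that $c_*<\infty$. Then, for every $\delta>0$,
\[
\sup_{\delta\le t\le T}|Y^n_t-c_*|\to0,\qquad
\sup_{t\le T}\Bigl|\int_0^t\sigma(Y^n_s)\,dB^n_s-(c_*-y_0)\int_0^tL(s)\,ds+b(c_*)t\Bigr|\to0
\]
in probability.
\end{corollary}

\begin{proof}
The only terrace is $\{c_*\}$, so $X\equiv c_*$ and $\Theta=\{0\}$. By \eqref{eq:U} and \eqref{eq:rem},
\[
\int_0^\cdot\sigma(Y)\,dB^n=L*(U-y_0)-\int_0^\cdot b(Y)\,ds+O(h^{H-}).
\]
Along good subsequences, \eqref{eq:confine} allows us to pass to the limit uniformly in this identity.
\end{proof}

Thus the noise integrals converge to a deterministic function of bounded variation, although $\sigma(c_*)\ne0$. Whenever $c_*<\infty$, the bound \eqref{eq:confine} also lets us remove the boundedness assumption on $b$ by truncation.

Jumps at positive times do occur. Suppose that $J_1$ is not the summit, and take $\varphi$ from \eqref{eq:sub} with $a=a_1$ and $M$ large. Lemma~\ref{lem:max}(1) shows that the staircase of $\sigma^{[1]}$ lies above $\varphi$. Since $\varphi_T$ is a nondegenerate Gaussian variable, $\PP(0<\theta_1<T)>0$.

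\subsection{Why Boundedness Is the Threshold}

The next result includes kernels such as $e^{-\sqrt t}$, whose derivative is unbounded.

\begin{proposition}\label{prop:bounded}
Assume \eqref{eq:ass}, with arbitrary $d$ and $m$, and let $K(0+)<\infty$. Then $Y^n$ converges uniformly in probability to the solution of the It\^o equation
\[
X_t=y_0+\int_0^tK(t-s)\bigl(b+K(0+)\rho\bigr)(X_s)\,ds+\int_0^tK(t-s)\sigma(X_s)\,dB_s.
\]
\end{proposition}

\begin{proof}
Picard iteration gives a unique solution, which has a continuous version by \eqref{eq:kernel}. By \eqref{eq:Pi}, \eqref{eq:BDG} and Lemma~\ref{lem:decomp}(1), the difference $W_t-\int_0^tK(t-s)\sigma(Y_{\us})\,dB_s$ tends to zero in $L^2(\Omega)$, uniformly in $t$. Since $\lambda\to K(0+)$, equation \eqref{eq:averaged} gives
\[
\E|Y_t-X_t|^2\le o(1)+C\int_0^t\E|Y_s-X_s|^2\,ds.
\]
Gronwall's inequality gives convergence at each time. It is uniform in probability because $w\to0$ and $[Y-w]_{H/2}$ is bounded in probability, by \eqref{eq:averaged} and \eqref{eq:holder}.
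\end{proof}

\section{Convergence Rate and Fluctuations for Systems}\label{sec:systems}

Let $d$ and $m$ be arbitrary, and let $K(t)=t^{\alpha-1}$ with $\alpha:=H+1/2$. By \eqref{eq:lambda}, the drift $\lambda\rho$ acts on the time scale
\[
\tau=\tau_n:=\lambda^{-1/\alpha}\asymp\ell^{(1-2H)/(1+2H)}.
\]
Let $x$ be the solution on $[0,\infty)$ of the deterministic equation $x=y_0+K*\rho(x)$. We assume that
\begin{equation}\label{eq:stable}
\begin{gathered}
x_t\to y_*\text{ as }t\to\infty,\qquad\rho(y_*)=0,\\
\text{every eigenvalue $z$ of $A:=D\rho(y_*)$ satisfies $z\ne0$ and $|\arg z|>\alpha\pi/2$}.
\end{gathered}
\end{equation}
The spectral condition is that of \citet{Mat}, and it allows eigenvalues with positive real part. With $E_{\alpha,\beta}(z):=\sum_{k\ge0}z^k/\Gamma(\alpha k+\beta)$, define
\[
R(t):=\Gamma(\alpha)t^{\alpha-1}E_{\alpha,\alpha}\bigl(\Gamma(\alpha)t^\alpha A\bigr),\qquad
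\Sigma:=\int_0^\infty R(t)\sigma(y_*)\sigma(y_*)^\top R(t)^\top dt.
\]

\begin{theorem}[Initial layer and Gaussian fluctuations]\label{thm:systems}
Assume \eqref{eq:ass} with $K(t)=t^{H-1/2}$ and $\sigma\in C_b^3$, and assume \eqref{eq:stable}.
\begin{enumerate}
\item For every $\gamma<H$, $\tau^{-\gamma}\sup_{t\le T}|Y^n_t-x_{t/\tau}|\to0$ in probability.
\item For $0<t_1<\dots<t_k\le T$, the vectors $\tau^{-H}(Y^n_{t_i}-y_*)$ converge jointly in law to independent $N(0,\Sigma)$ vectors.
\end{enumerate}
Both statements also hold for $Y^{(\epsilon)}$ as $\epsilon\to0$, with $\tau=\epsilon^{(1-2H)/(1+2H)}$.
\end{theorem}

\begin{proof}
The power series shows that $R=KI+K*AR$ and that
\[
\Phi(t):=I+\int_0^tR(s)A\,ds=E_{\alpha,1}\bigl(\Gamma(\alpha)t^\alpha A\bigr).
\]
On each sector $|\arg z|\ge\vartheta>\alpha\pi/2$, we have $E_{\alpha,\alpha}(z)=O(|z|^{-2})$ and $E_{\alpha,1}(z)=O(|z|^{-1})$ as $|z|\to\infty$ \citep[Theorem~1.4]{Pod}. Cauchy's formula on small circles around the eigenvalues of $A$ gives
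\begin{equation}\label{eq:ML}
|R(t)|\le C\min(t^{\alpha-1},t^{-\alpha-1}),\qquad|\Phi(t)|\le C\min(1,t^{-\alpha}).
\end{equation}
In particular, $R\in L^1\cap L^2$.

Put $N(y):=\rho(y_*+y)-Ay$. This function is globally Lipschitz, with $|DN(y)|\le C|y|$ and $|N(y)|\le C|y|^2$. For $t\le T/\tau$, set $v_t:=(Y-w)_{\tau t}-y_*$ and $\bar v_t:=x_t-y_*$. Since $\lambda\tau^\alpha=1$, equation \eqref{eq:averaged} becomes
\[
v=v_0+W_{\tau\cdot}+K*\bigl(Av+N(v)+\tilde e\bigr),\qquad\|\tilde e\|_\infty\le C\bigl(\tau^\alpha+\|e\|_\infty+\|w\|_\infty\bigr).
\]
Both $\|w\|_\infty$ and $\|\tilde e\|_\infty$ are $o_\PP(\tau^H)$, because $\ell\asymp\tau^{(1+2H)/(1-2H)}$. Variation of constants gives
\begin{equation}\label{eq:voc}
v=\Phi v_0+Z+R*(N(v)+\tilde e),\qquad\bar v=\Phi v_0+R*N(\bar v),
\end{equation}
where
\[
Z_t:=W_{\tau t}+(RA*W_{\tau\cdot})_t=\Phi(t)W_{\tau t}+\int_0^tR(s)A\bigl(W_{\tau(t-s)}-W_{\tau t}\bigr)ds.
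\]
For $0<\gamma<H$, \eqref{eq:ML} gives $\|Z\|_\infty\le C[W]_\gamma\tau^\gamma$. Hence $\mu:=\|Z+R*\tilde e\|_\infty=O_\PP(\tau^\gamma)$.

Choose $\eta>0$ such that $\|R\|_{L^1}|DN(y)|\le1/2$ for $|y|\le2\eta$, and then $t_0$ such that $|\bar v|\le\eta$ after $t_0$. Gronwall's inequality in \eqref{eq:voc} gives $|v-\bar v|\le C\mu$ on $[0,t_0]$. For $t>t_0$, as long as $|v-\bar v|\le\eta$ on $[0,t]$, splitting the convolution at $t_0$ gives
\[
\max_{[0,t]}|v-\bar v|\le C\mu+\frac12\max_{[0,t]}|v-\bar v|.
\]
By continuity, $\|v-\bar v\|_\infty\le2C\mu$ on the event $\{2C\mu<\eta\}$. Since $\gamma<H$ is arbitrary, this proves the first assertion.

Let $M(t):=\sup_{s\ge t}|\bar v_s|$, which tends to zero. By \eqref{eq:ML} and \eqref{eq:voc}, for large $t$,
\[
M(2t)\le Ct^{-\alpha}+CM(t)^2\le Ct^{-\alpha}+\tfrac14M(t).
\]
Iteration gives $M(t)=O(t^{-\alpha})$. Now fix $t\in(0,T]$ and $\gamma\in(H/2,H)$. We have $\|v\|_\infty=O_\PP(1)$, and $v=O_\PP(\tau^\gamma)$ uniformly on $[t/(2\tau),t/\tau]$. Therefore $(R*N(v))_{t/\tau}=O_\PP(\tau^\alpha+\tau^{2\gamma})=o_\PP(\tau^H)$. From \eqref{eq:voc} and the definition of $W$,
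\[
\tau^{-H}(Y_t-y_*)=\int_0^TF^n_t(s)\sigma(P_s)\dot B^n_s\,ds+o_\PP(1),\qquad F_t^n(s):=\tau^{-1/2}R\Bigl(\frac{t-s}\tau\Bigr).
\]

The functions $|F^n_t|^2$ have bounded mass, which concentrates at $t$, and $P\to y_*$ uniformly on $[t/2,T]$ in probability. By \eqref{eq:BDG}, replacing $\sigma(P)$ by $\sigma(y_*)$ changes the integral by $o(1)$ in $L^2(\Omega)$. Since $h/\tau\to0$ and translations are continuous in $L^2$, \eqref{eq:Pi} gives $\|F^n_t-\Pi F^n_t\|_{L^2}\to0$. Consequently,
\[
\tau^{-H}(Y_t-y_*)=\int_0^TF^n_t(s)\sigma(y_*)\,dB_s+o_\PP(1).
\]
These Wiener integrals are jointly Gaussian. Their covariance matrices tend to $\Sigma$, and their cross-covariances at distinct times tend to zero. This proves the second assertion.

For fixed $\epsilon>0$, we have $\lambda\to K(\epsilon)$ as $h\to0$. The statements for $Y^{(\epsilon)}$ follow by choosing a sufficiently fine dyadic mesh for each $\epsilon$, as in Section~\ref{sec:complete}.
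\end{proof}

Since $R(t)\sim t^{\alpha-1}I$ as $t\to0$, the matrix $\Sigma$ is nonzero whenever $\sigma(y_*)\ne0$. The error at a fixed positive time then has exact order
\[
\tau^H\asymp(h+\epsilon)^{H(1-2H)/(1+2H)}.
\]
The exponent never exceeds $(3-2\sqrt2)/2<0.086$, so the convergence is slow for every $H$.

In the scalar case, \eqref{eq:stable} holds whenever the first critical point $y_*>y_0$ satisfies $\sigma''(y_*)<0$. Indeed, $A=\sigma(y_*)\sigma''(y_*)/2<0$. Moreover, $U_t=x_{t/\tau}$ satisfies (G1) and (G2) with $W=0$, $b=0$, $q=1$ and $G=\rho(U)$. These are the only properties used in \eqref{eq:confine} and Lemma~\ref{lem:climb}, which give $x_{T/\tau}\to y_*$ as $\tau\to0$.

\section{Conclusion}\label{sec:conclusion}

An infinite It\^o--Stratonovich correction need not prevent Wong--Zakai approximations of a Volterra equation from converging. In one dimension it forces the solution up the graph of $|\sigma|$, and randomness survives only on intervals where $\sigma$ is constant. This bears on the solution operators learned in \citet{LJP}. In the setting of Corollary~\ref{cor:freeze}, their singular-kernel limit no longer depends on the driving path and is locally constant in the initial value. The experiments in that paper use constant $\sigma$, for which $\rho=0$ and the effect is absent.

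Theorem~\ref{thm:main} does not cover initial values with $\rho(y_0)=0$, and Theorem~\ref{thm:systems} requires a stable attracting point. The behavior of systems whose deterministic fractional equation approaches a manifold of equilibria, or does not converge, is left open.

\end{document}
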